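# Optimal Global Models for Sparse Personalized Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse personalized federated learning (FL) rewards each client for correlation with a global model. The known savings require the global model to match the client's signs. We ask what the best possible global models can do when $N$ clients share $s$ of $d$ features but disagree in sign. Let $L=\log(d/s)$ and let $v$ be the total variance of the signs. For Gaussian data, global models that are independent of the designs have a sharp threshold of $2vL$ samples per client. With unrestricted global models, the sharp threshold is $v(L+\log\min\{N,d/s\})$. Thus one global model can halve the sample size even when the signs are fair coin flips, and sublogarithmically many models do no better. With $K$ global models and client-specific mixing weights, the threshold has order $s\min\{L,(1+L/K)\log(eN/K)\}$ for $K\le c\min\{N,s\}$. The lower bounds hold for every loss and every symmetric convex regularizer, even if the server knows all data and all true models. When no client dominates a feature and $K\le\sqrt N$, a convex algorithm whose server sees only $K$ weighted sums per round attains the optimal order.

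## 1 Introduction

Personalized FL lets every client keep its own model while drawing on a global one. `FedMac` [1] does this for sparse models through the penalty $\|\theta\|_1-\langle w,\theta\rangle$, where we have absorbed the weighting factor into the global model $w$. Its sample bound is proportional to the squared distance between $w$ and the client's sign vector. That distance is small for all clients only if they have nearly the same signs.

Statistical diversity can take another form: clients agree on which features matter, but not on the direction of their effects. Then no vector is close to all sign vectors, and averaging causes cancellation. It does not follow that global models are useless. They are trained on the clients' own data, and they need not resemble any client. This leads to our question.

*How many local samples can the best global model save when the clients disagree in sign, and how many global models are needed to save more?*

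### 1.1 Main Contributions

First, we determine the optimal number of samples per client in three settings.

| Global models | Threshold | Result |
|---|---|---|
| Independent of the designs, $K=o(\min\{N,s\})$ | $(2+o(1))\,vL$ | Theorem 1(a) |
| Unrestricted, $1\le K=o(\log M)$ | $(1+o(1))\,v(L+\log M)$ | Theorem 1(b) |
| Unrestricted, $1\le K\le c\min\{N,s\}$ | of order $s\Lambda$ | Theorem 2 |

Here $M=\min\{N,d/s\}$ and
$$\Lambda=\min\Big\{L,\ \Big(1+\frac LK\Big)\log\frac{eN}{K}\Big\}.$$

In addition, we show that the client rule of `FedMac` is optimal in a large class. It attains all three thresholds, while the lower bounds allow any symmetric convex regularizer. They therefore cover $\ell_2$-distance personalization and the smoothed $\ell_1$-norm of [1].

Finally, we give a server rule that needs no knowledge of the true models. It attains the order $s\Lambda$ for $K\le\sqrt N$ when no client dominates a feature. With one global model, fair signs, equal magnitudes and $\log N=o(L)$, it needs asymptotically at most $2-\sqrt2\approx0.59$ times the samples of local $\ell_1$-minimization.

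### 1.2 Organization and Main Notations

Section 2 discusses earlier work and Section 3 explains the mechanism. Section 4 states the problem and the algorithm, and Section 5 contains the results. All proofs are in the appendix.

| Definition | Notation |
|---|---|
| Numbers of clients, global models, samples per client | $N,\ K,\ m$ |
| Common support and its size | $I\subset\{1,\dots,d\},\ s$ |
| True model and sign vector of client $i$ | $\theta_i^\star,\ \sigma_i$ |
| Matrix with rows $\theta_i$, and its $j$-th column | $\Theta,\ \Theta_{\cdot j}$ |
| Mixing weights, and global models as rows | $A\in\mathbb R^{N\times K},\ B\in\mathbb R^{K\times d}$ |
| Vector used by client $i$ (row $i$ of $AB$) | $w_i$ |
| Unit balls of $\ell_2$ and entrywise $\ell_\infty$ | $\mathbb B_2,\ \mathbb B_\infty$ |
| Standard Gaussian vector, standard normal upper tail | $g,\ Q(t)$ |

Distances are Euclidean or Frobenius. Constants $c,C>0$ may change between lines and depend only on $\alpha$ in Assumption 2.

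## 2 Background and Related Work

### 2.1 Personalization with a Reference Model

Zhang, Cui and Liu [2] introduced recovery by maximizing correlation, and Mota et al. [3] analyzed distance penalties. Their bounds, like that of [1], treat the reference vector as fixed. FedProx [4] and pFedMe [5] use the squared distance to a global model, and clustered FL [6] keeps several global models.

The closest lower bound is due to Saunshi et al. [7]. For tasks $\pm w_*$, they show that gradient descent on a linear model needs $\Omega(d)$ samples from any learned initialization. Their initialization is independent of the new task's data. Theorem 1(a) is a sparse counterpart with a sharp constant, and Theorem 1(b) shows that the constant changes once independence is dropped.

### 2.2 Joint Sparse Recovery

Local $\ell_1$-minimization needs about $2sL$ samples [8]. Group penalties can gain a factor as large as the number of tasks [9], but they do not act through a few additive global models. For two tasks with equal supports and magnitudes, Negahban and Wainwright [10] found a gain of exactly two for the $\ell_1/\ell_\infty$ penalty. Our factor two is instead a ceiling that persists as $N\to\infty$. We know of no earlier thresholds for optimal data-dependent global models, or for their number.

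### 2.3 Widths and Gaussian Comparison

Gelfand widths of the $\ell_1$-ball were determined by Kashin [11] and Garnaev and Gluskin [12]. Gluskin [13] and Maiorov [14] studied the approximation of Gaussian vectors by subspaces in $\ell_\infty$. The expression $(1+L/K)\log(eN/K)$ is familiar from that theory, and we do not claim the order estimates for widths as new. What is new is their identification with the sample complexity of personalization.

We use Gordon's comparison [15] with independent blocks, as in [16]. Counting low-rank sign patterns by Warren's theorem [17] follows [18].

## 3 Towards a Better Global Model

This section is motivation and is not used in the proofs. In the noiseless case, the client rule of `FedMac` is
$$\min_\theta\ \|\theta\|_1-\langle w_i,\theta\rangle\quad\text{subject to}\quad X_i\theta=y_i.\tag{1}$$
It returns $\theta_i^\star$ if the columns of $X_i$ in $I$ are independent and some $u_i\in\mathbb R^m$ satisfies
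$$(w_i+X_i^\top u_i)_j=\sigma_{ij}\quad(j\in I),\qquad |(w_i+X_i^\top u_i)_j|<1\quad(j\notin I).\tag{2}$$

The equalities force $\|u_i\|_2^2\gtrsim v/m$. Outside $I$, the entries of $X_i^\top u_i$ then look like $g_i/t$ with $t^2=m/v$, and each client can repair roughly $s$ of them. For a fixed $w$, we need $e^{-t^2/2}\approx s/d$, which gives $t^2\approx2L$.

A coordinate $w_j$ chosen after seeing the data can shift all $N$ entries of column $j$. One large entry is then harmless. An obstruction needs two clients with $g_i-g_k>2t$. The condition becomes $Ne^{-t^2}\approx s/d$, which gives $t^2\approx L+\log N$.

The additional saving therefore comes from coordinates that *no client uses*. With $K$ models, each column can be moved within a $K$-dimensional subspace, and this is where widths enter.

## 4 Personalization with $K$ Global Models

### 4.1 Problem Formulation

**Assumption 1 (Data).** The true models have a common support $I$ and arbitrary nonzero magnitudes on it. The designs $X_i\in\mathbb R^{m\times d}$ have independent standard Gaussian entries and are independent of each other and of $\Theta^\star$. The labels are $y_i=X_i\theta_i^\star$. Also $N\ge2$, $\log N\le s$ and $d\ge es$.

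**Assumption 2 (Sign diversity).** The signs $\sigma_{ij}$, $j\in I$, are independent, with $\mathbb E\sigma_{ij}=\mu_j$. For a fixed $\alpha>0$,
$$v:=\sum_{j\in I}(1-\mu_j^2)\ge\alpha s.$$

Note that $v=\min_w\mathbb E\|\sigma_i-w\|_2^2$. This is the smallest expected value of the quantity $v_{\zeta_1}$ in [1, Theorem 3].

**Definition 1.** In a *$K$-model scheme*, client $i$ computes
$$\hat\theta_i=\arg\min_\theta\ \ell_i(X_i\theta)+\psi_i(\theta)-\langle w_i,\theta\rangle,\tag{3}$$
where $w_i$ is row $i$ of $AB$. The loss $\ell_i$ is arbitrary. The regularizer $\psi_i$ is convex and invariant under permutations and sign changes of coordinates. Both may take the value $+\infty$. All of $A,B,\ell_i,\psi_i$ may depend on all data and on $\Theta^\star$. The scheme is *design-blind* if $(B,\Theta^\star)$ is independent of the designs.

**Definition 2.** A scheme *succeeds* if every problem (3) has a finite minimum and a unique minimizer, and
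$$\sigma_{ij}\hat\theta_{ij}>|\hat\theta_{ik}|\qquad\text{for all }i,\ j\in I,\ k\notin I.$$
The pair $(A,B)$ is *exact* if $\theta_i^\star$ is the unique solution of (1) for every $i$.

Success asks only that thresholding reveal the signed support. Our lower bounds exclude success, and our upper bounds give exactness. Expanding $\frac\lambda2\|\theta-w\|_2^2$ shows that $\ell_2$-distance personalization has the form (3).

### 4.2 Algorithm

For fixed $A$ and $\lambda>0$, consider the convex problem
$$\min_\Theta\ \sum_{i=1}^N\|\theta_i\|_1+\lambda\sum_{j=1}^d\|A^\top\Theta_{\cdot j}\|_2\quad\text{subject to}\quad X_i\theta_i=y_i\ \text{ for all }i.\tag{4}$$
Its second term is the maximum of $-\langle AB,\Theta\rangle$ over matrices $B$ with columns in $\lambda\mathbb B_2$. The global models are thus dual variables.

> **Algorithm 1.** Choose $0<\eta<1/\|A\|$ and start from $\Theta^0=0$, $B^0=0$. In round $r$:
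>
> **Client $i$** forms $w_i^r$ from $B^r$ and computes
> $$\theta_i^{r+1}=\arg\min_{X_i\theta=y_i}\ \|\theta\|_1-\langle w_i^r,\theta\rangle+\tfrac1{2\eta}\|\theta-\theta_i^r\|_2^2.$$
> **The server** receives $A^\top\Theta^{r+1}$, projects each column of $B^r-\eta A^\top(2\Theta^{r+1}-\Theta^r)$ onto $\lambda\mathbb B_2$, and broadcasts the result as $B^{r+1}$.

This is the Chambolle–Pock iteration, so $\Theta^r$ converges to a solution of (4) [19, Theorem 1]. The server moves the global models *against* the aggregates, whereas `FedMac` moves its global model towards the average.

## 5 Theoretical Analysis

Assumption 1 is in force throughout. Assumption 2 is used in Lemma 1, Proposition 1, and Theorems 1, 2 and 3(a).

### 5.1 Conditions for Failure and Exactness

For a subspace $R$ of a coordinate space, define
$$\Delta(R,t)^2=\mathbb E\operatorname{dist}^2(g,\,t\mathbb B_\infty+R),\qquad \Delta_{n,K}(t)=\inf_{R\subset\mathbb R^n,\ \dim R\le K}\Delta(R,t).$$

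**Lemma 1 (Necessary condition).** Let $0<\delta\le\alpha/8$, $n\le N/2$ and $1\le K\le c_\delta\min\{n,s\}$, where $c_\delta>0$ is sufficiently small. Put
$$t_0=\frac{\sqrt m+3\sqrt s}{\sqrt{v-4\delta s}}.$$
With probability at least $1-2e^{-s}$, every successful $K$-model scheme admits a set $J\subset\{1,\dots,2n\}$ of size $n$, scalars $b_i$ and unit vectors $u_i$ such that
$$\|(b_iw_i+X_i^\top u_i)_{I^c}\|_\infty\le t_0\qquad(i\in J).$$

**Lemma 2 (Uniform distance bound).** Fix $n$ clients and a subspace $\mathcal R\subset\mathbb R^{n\times(d-s)}$. Let $Z(u)$ have rows $(X_i^\top u_i)_{I^c}$. With probability at least $1-e^{-r^2/2}$, all unit vectors $u_1,\dots,u_n$ satisfy
$$\operatorname{dist}(Z(u),\,t\mathbb B_\infty+\mathcal R)\ge\Delta(\mathcal R,t)-3\sqrt{nm}-r.$$

**Lemma 3 (Lower bounds on widths).** Let $t\ge1$ and $1\le K<n$.

- (a) $\Delta_{n,K}(t)\ge\sqrt{2nQ(t+1)}-2(t+1)\sqrt K$.
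- (b) $\Delta_{n,K}(t)^2\ge\exp\big(-Ct^2\max\{1,K/\log(en/K)\}\big)$.
- (c) For $0<\delta<1$, put $q=\lfloor n(\delta/3)^K/2\rfloor$ and $\tau=(1+4\delta)(t+1)$. Then
$$\Delta_{n,K}(t)^2\ge\tfrac14\min\{1,qQ(\tau)\}^2-2nQ(3t).$$

For the upper bounds, let $P=\mathbb B_\infty+\lambda A\mathbb B_2\subset\mathbb R^N$ and
$$\pi(t)=\max_i\ \mathbb P_g(g\notin tP,\ |g_i|>t).$$
We always have $\pi(t)\le e^{-t^2/2}$.

**Lemma 4 (Columns that cannot be repaired).**

- (a) If $K=1$, $A=\mathbf 1$, $\lambda=\sqrt2-1$ and $t^2=(1+\delta)(L+\log M)$ with $\delta>0$, then $\pi(t)\le2e^{-(1+\delta)L}$.
- (b) Let $K\le N$, let $A$ be standard Gaussian, and let $\lambda^2=4c_1/\log(eN/K)$ for a small absolute constant $c_1$. With probability at least $1-1/N$ over $A$, some $t$ with $t^2\le C\Lambda$ has $\pi(t)\le e^{-2L}$.

**Proposition 1 (Failure).** In the setting of Lemma 1, suppose $m\le2sL$. If some $t\ge t_0$ satisfies
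$$\Delta_{n,K}(t)^2\ge C_0\,nLe^{-L},\tag{5}$$
where $C_0$ is a sufficiently large constant, then with probability at least $1-4e^{-s}$ no $K$-model scheme succeeds.

**Proposition 2 (Exactness).** Fix $\Theta^\star$, $A$, $\lambda\ge0$ and a matrix $B_I\in\mathbb R^{K\times s}$. Let $V\ge\max_i\|\sigma_{i,I}-(AB_I)_i\|_2^2$. Suppose that $0<\delta\le1$ and
$$\pi(t)\le2e^{-(1+\delta)L},\qquad \sqrt m\ge(1+\delta)t\sqrt V+16\sqrt{s/\delta}.$$
With probability at least $1-4e^{-s}$, we can extend $B_I$ by columns in $\lambda\mathbb B_2$ to a matrix $B$ such that $(A,B)$ is exact.

### 5.2 Sample Complexity of the Best Global Models

**Theorem 1.** Let $N,s,d/s\to\infty$ with $\log N=o(s)$, and fix $0<\epsilon<1$. Each statement below holds with probability tending to one.

- (a) Let $1\le K=o(\min\{N,s\})$. Any given design-blind $K$-model scheme fails if $m\le(1-\epsilon)2vL$. The common model $w_i=\mu$, extended by zero outside $I$, is exact if $m\ge(1+\epsilon)2vL$.
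- (b) Let $1\le K=o(\log M)$. No $K$-model scheme succeeds if $m\le(1-\epsilon)v(L+\log M)$. Some common model $w_1=\dots=w_N$ is exact if $m\ge(1+\epsilon)v(L+\log M)$.

**Remark 1.** At a stationary point of `FedMac`, the global model is a function of the average client model. If the clients are recovered exactly, it is a function of $\Theta^\star$, so part (a) applies. Part (b) improves on this by the factor $2L/(L+\log M)$. The factor tends to two when $\log N=o(L)$ and equals one when $N\ge d/s$.

**Theorem 2.** There are $c,C>0$ with the following property. If $d\ge Cs$ and $1\le K\le c\min\{N,s\}$, then each statement below holds with probability at least $1-4e^{-s}$.

- (a) If $m\le cs\Lambda$, no $K$-model scheme succeeds.
- (b) If $m\ge Cs\Lambda$, some pair $(A,B)$ is exact, with $A$ depending only on $N$ and $K$.

**Remark 2.** As $d/s\to\infty$, reaching $m=O(s)$ requires $K$ of order $\min\{N,s\}$. This order also suffices: the choice $w_i=\sigma_i$ has rank at most $\min\{N,s\}$ and satisfies (2) with $u_i=0$.

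### 5.3 Performance of the Algorithm

The global models above are constructed with knowledge of $\Theta^\star$. Problem (4) needs no such knowledge.

**Theorem 3.** The matrix $\Theta^\star$ is the unique solution of (4) in the following cases.

- (a) In the regime of Theorem 1, let $\mu=0$ and let all nonzero magnitudes be equal. Take $A=\mathbf 1$ and $\lambda=\sqrt2-1$. The conclusion holds with probability tending to one if
$$m\ge(1+\epsilon)(4-2\sqrt2)\,s(L+\log M).$$
- (b) Let the signs be arbitrary, and suppose $(\theta^\star_{ij})^2\le\|\Theta^\star_{\cdot j}\|_2^2/K$ for all $i,j$. Take $A$ and $\lambda$ as in Lemma 4(b), with $A$ independent of the data and of $\Theta^\star$. The conclusion holds with probability at least $1-C/N$ if
$$m\ge Cs\Lambda\,\frac{\log(eN)}{\log(eN/K)}.$$

**Remark 3.** For $K\le\sqrt N$, the last fraction is at most two. In the range of Theorem 2, Algorithm 1 then matches, up to a constant, the best scheme available to a server that knows everything.

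## 6 Conclusions

When clients share features but not signs, one global model can halve the sample size of the best design-blind scheme, and cannot do more. With many global models, the optimal order is $s\Lambda$. Maximizing correlation attains these limits on the client side, while averaging can fall short of them on the server side.

The lower bounds concern the additive coupling (3). They do not apply to servers that broadcast masks or coordinate weights. The upper bounds assume noiseless Gaussian data. We have not determined whether a server that sees only sums of client models can replace the constant $4-2\sqrt2$ in Theorem 3(a) by $1$.

## Appendix

We use Gaussian concentration, Hoeffding's inequality, and the following standard estimates.

- An $m\times k$ standard Gaussian matrix has norm at most $\sqrt m+\sqrt k+r$ with probability at least $1-e^{-r^2/2}$.
- $2Q(t)\le e^{-t^2/2}$ for $t\ge0$, and $Q(t)=e^{-(1+o(1))t^2/2}$ as $t\to\infty$. Also $Q(t+1)\ge e^{-4t^2}$ for $t\ge1$.
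- For $\delta\le1$, the unit ball of a $k$-dimensional normed space has a $\delta$-net of size at most $(3/\delta)^k$.

We also use the following comparison. For $H=(h_i)$ and unit vectors $u=(u_i)$, put
$$\mathcal X(H,u)=\sum_i\big(\langle u_i,X_ih_i\rangle+z_i\|h_i\|_2\big),\qquad \mathcal Y(H,u)=\sum_i\big(\langle G_i,h_i\rangle+\|h_i\|_2\langle G_i',u_i\rangle\big),$$
where $z_i,G_i,G_i'$ are independent standard Gaussian scalars and vectors, independent of the designs.

**Lemma 5 (Block comparison).** Let $H$ and $u$ range over compact sets, and let $\varphi(H)$ be continuous. Then $\min_H\max_u(\mathcal X+\varphi)$ stochastically dominates $\min_H\max_u(\mathcal Y+\varphi)$. The same holds for $\min_u\max_H$.

*Proof.* The covariance of $\mathcal X$ minus that of $\mathcal Y$ is
$$\sum_i\big(\|h_i\|_2\|h_i'\|_2-\langle h_i,h_i'\rangle\big)\big(1-\langle u_i,u_i'\rangle\big).$$
It is nonnegative, and it vanishes if $H=H'$ or $u=u'$. These are the hypotheses of Gordon's min–max theorem [15] in either order. ∎

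### A.1 Proof of Theorem 1

Take $\delta>0$ sufficiently small in terms of $\epsilon$ and $\alpha$.

*Upper bounds.* Let $A=\mathbf 1$ and $B_I=\mu$. Since $\log N=o(s)$, Hoeffding's inequality gives $\max_i\|\sigma_{i,I}-\mu\|_2^2\le v+o(s)$ with probability tending to one. Now apply Proposition 2. For (a), use $\lambda=0$ and $t^2=2(1+\delta)L$. For (b), use Lemma 4(a). The term $16\sqrt{s/\delta}$ is negligible because $L\to\infty$.

*Lower bound in (a).* Put $n=\lfloor N/2\rfloor$ and $t^2=(2-\epsilon)L$, so that eventually $t\ge t_0$. Condition on $(B,\Theta^\star)$, and let $\mathcal R\subset\mathbb R^{d-s}$ be spanned by the rows of $B$ restricted to $I^c$. By Lemma 3(a) and $K\le s$,
$$\Delta(\mathcal R,t)\ge\sqrt s\,e^{\epsilon L/4-o(L)}>3\sqrt m+2\sqrt s.$$
Apply Lemma 2 to each client separately, with $r=2\sqrt s$. With probability at least $1-Ne^{-2s}$, no client has a unit vector $u_i$ with $(X_i^\top u_i)_{I^c}\in t\mathbb B_\infty+\mathcal R$. Lemma 1 then excludes success.

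*Lower bound in (b).* Put $T=L+\log M$, $t^2=(1-\epsilon/2)T$ and
$$n=\big\lfloor\min\{N/2,\ e^L/L^2\}\big\rfloor\le M.$$
Eventually $t\ge t_0$, and $\log n=(1-o(1))\log M$. Hence $K=o(\log n)$ and $K=o(s)$. Also $m\le2sL$.

In Lemma 3(c), we have $q=Me^{-o(L)}$ and $\tau^2\le(1-\epsilon/4)T$. Therefore
$$q^2Q(\tau)^2\ge M^2e^{-T+\epsilon L/4-o(L)}\ge ne^{-L}e^{\epsilon L/4-o(L)}.$$
Moreover, $nLe^{-L}\le1/L$ and $nQ(3t)\le ne^{-2L}$. It follows that $\Delta_{n,K}(t)^2/(nLe^{-L})\to\infty$, and Proposition 1 applies. ∎

### A.2 Proof of Theorem 2

(b) Fix a matrix $A$ satisfying the conclusion of Lemma 4(b). Apply Proposition 2 with $B_I=0$, $V=s$ and $\delta=1$.

(a) Take $\delta=\alpha/8$, so that $t_0^2\le C(m/s+1)$. Fix a small constant $\beta>0$ and put $t^2=\beta\Lambda$. Since $\Lambda\ge\min\{L,\log(eN/K)\}$, the constants in the theorem can make $L$, $N/K$ and $\Lambda$ as large as needed. They can also ensure $t\ge\max\{1,t_0\}$, and $K\le c_\delta\min\{n,s\}$ for the values of $n$ below. It remains to check (5).

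*Case $K\ge L$.* Let $n=\lfloor\min\{N/2,Ke^{L/2}\}\rfloor$. Then
$$\Lambda\le\min\{L,2\log(eN/K)\}\le C\log(n/K).$$
For small $\beta$, this gives $Q(t+1)\ge(n/K)^{-1/2}$. Since $n/K$ is large, the negative term in Lemma 3(a) is at most a quarter of the positive one. Hence
$$\Delta_{n,K}(t)^2\ge nQ(t+1)\ge ne^{-L/4},$$
which implies (5).

*Case $K<L$.* Let $n=\lfloor\min\{N/2,e^{L/2}\}\rfloor$. Then $\log(en/K)\ge c\min\{L,\log(eN/K)\}$. Together with $\Lambda\le\min\{L,2(L/K)\log(eN/K)\}$, this yields
$$\Lambda\max\{1,K/\log(en/K)\}\le CL.$$
For small $\beta$, Lemma 3(b) gives $\Delta_{n,K}(t)^2\ge e^{-L/4}$. This implies (5) because $n\le e^{L/2}$. ∎

### A.3 Proof of Theorem 3

For $j\in I$, let $\xi_j=A^\top\Theta^\star_{\cdot j}$ and $B_{\cdot j}=-\lambda\xi_j/\|\xi_j\|_2$, with $0/0=0$. Suppose that Proposition 2 provides an exact extension $B$. All its columns lie in $\lambda\mathbb B_2$, so the objective of (4) is at least
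$$\sum_i\big(\|\theta_i\|_1-\langle w_i,\theta_i\rangle\big),$$
with equality at $\Theta^\star$. Exactness then makes $\Theta^\star$ the unique solution of (4). By Lemma 4, it remains to bound $V$.

(a) The entries of $\sigma-AB_I$ are $\sigma_{ij}+\lambda\operatorname{sign}(\sum_k\sigma_{kj})$. They are bounded and independent across $j$. By symmetry among clients, their second moments are at most
$$1+\lambda^2+\frac{2\lambda}N\,\mathbb E\Big|\sum_k\sigma_{kj}\Big|\le4-2\sqrt2+\frac{2}{\sqrt N}.$$
Hoeffding's inequality allows $V=(4-2\sqrt2+o(1))s$. Apply Proposition 2 with small $\delta$.

(b) Fix $j\in I$, and put $x=\Theta^\star_{\cdot j}/\|\Theta^\star_{\cdot j}\|_2$ and $\xi=A^\top x$. The standard Gaussian vector $\xi$ is independent of $A-x\xi^\top$. Hence $(A\xi/\|\xi\|_2)_i$ equals $x_i\|\xi\|_2$ plus a centered Gaussian of variance at most one. Since $x_i^2\le1/K$, its square has bounded sub-exponential norm.

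By the triangle inequality, so does the average of these squares over $j\in I$. All $N$ averages are therefore at most $C\log(eN)$ with probability at least $1-1/N$. We may take
$$V=2s+C\lambda^2s\log(eN)\le Cs\,\frac{\log(eN)}{\log(eN/K)}.$$
Apply Proposition 2 with $\delta=1$, and use $e^{-s}\le1/N$. ∎

### A.4 Proof of Proposition 1

We have $t_0^2\le CL$ and $m\le d$. With probability at least $1-e^{-s}$, all matrices $X_{i,I^c}$ have norm at most $4\sqrt d$. Assume this event and that of Lemma 1, and suppose that some scheme succeeds.

Then, on the rows $J$ and columns $I^c$, we have $Z(u)+W\in t_0\mathbb B_\infty$ for a matrix $W$ of rank at most $K$. In particular, $\|W\|_F\le(4+t_0)\sqrt{nd}$. Write $W=UF$, where $U\in\mathbb R^{n\times K}$ has orthonormal columns, so that $\|F\|_F=\|W\|_F$.

Fix a net of the operator-norm unit ball of $\mathbb R^{n\times K}$ with mesh $\sqrt{s/d}/(4+t_0)$ and size at most $e^{CnKL}$. Let $U'$ be the net point nearest to $U$, and let $\mathcal R_{U'}$ consist of the matrices whose columns lie in the range of $U'$. Then
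$$\operatorname{dist}(Z(u),\,t_0\mathbb B_\infty+\mathcal R_{U'})\le\|(U-U')F\|_F\le\sqrt{ns}.$$

Squared distances add over columns, so $\Delta(\mathcal R_{U'},t_0)\ge\sqrt{d-s}\,\Delta_{n,K}(t)$. Apply Lemma 2 with $r^2=CnsL$ to all net points and all of the at most $4^n$ sets $J$. Since $K\le s$, the total failure probability is at most $e^{-s}$. We obtain
$$\sqrt{d-s}\,\Delta_{n,K}(t)\le\sqrt{ns}+3\sqrt{nm}+r\le C\sqrt{nsL}.$$
This contradicts (5) for large $C_0$. ∎

### A.5 Proof of Proposition 2

Let $\mathcal C$ be the compact convex set of $N\times d$ matrices that equal $\sigma-AB_I$ on $I$ and have all other columns in $P/(1+\delta)$. We claim that $\mathcal C$ contains a matrix with rows $X_i^\top u_i$.

If it does not, separating $\mathcal C$ from the subspace of such matrices gives an $H$ with $X_ih_i=0$ for all $i$, lying in
$$\mathcal T=\Big\{H:\ \sum_i\|h_i\|_2=1,\ \langle H,Z\rangle\ge0\text{ for all }Z\in\mathcal C\Big\}.$$
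In that case $\min_{\mathcal T}\max_u\mathcal X\le\max_iz_i$. The right side is at most $2\sqrt s$ with probability at least $1-e^{-s}$. By Lemma 5, it suffices to show that $\min_{\mathcal T}\max_u\mathcal Y\ge3\sqrt s$ with probability at least $1-3e^{-s}$.

Write $G=(1+\delta)tZ+E$ with $Z\in\mathcal C$ chosen as follows. For $j\notin I$, set $(1+\delta)tZ_{\cdot j}=G_{\cdot j}$ if $G_{\cdot j}\in tP$. Otherwise, use the entrywise clipping of $G_{\cdot j}$ to $[-t,t]$.

Outside $I$, the entries $E_{ij}$ are independent across $j$, satisfy $|E_{ij}|\le|G_{ij}|$, and are nonzero with probability at most $\pi(t)$. For $a=\delta/(4+4\delta)$, Hölder's inequality gives
$$\mathbb Ee^{aE_{ij}^2}\le1+\big(\mathbb Ee^{G_{ij}^2/4}\big)^{\delta/(1+\delta)}\pi(t)^{1/(1+\delta)}\le1+3s/d.$$
Each of the following bounds therefore fails with probability at most $e^{-2s}$, the first by Markov's inequality and the others by concentration:
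$$\|E_{i,I^c}\|_2^2\le40s/\delta,\qquad\|G_{i,I}\|_2\le3\sqrt s,\qquad\|G_i'\|_2\ge\sqrt m-3\sqrt s.$$
When they hold for all $i$, every $H\in\mathcal T$ satisfies
$$\max_u\mathcal Y\ge\min_i\|G_i'\|_2-\max_i\|E_i\|_2\ge\sqrt m-(1+\delta)t\sqrt V-6\sqrt s-\sqrt{40s/\delta}\ge3\sqrt s.$$
This proves the claim.

Outside $I$, write column $j$ of the resulting matrix as $p_j-AB_{\cdot j}$, with $\|p_j\|_\infty<1$ and $\|B_{\cdot j}\|_2\le\lambda$. This defines $B$, and (2) holds. For $h\in\ker X_i$, moving from $\theta_i^\star$ to $\theta_i^\star+h$ increases the objective of (1) by at least
$$\langle\sigma_i,h\rangle+\|h_{I^c}\|_1-\langle w_i+X_i^\top u_i,h\rangle.$$
This is positive unless $h_{I^c}=0$. In that case $h=0$, because $m\ge s$ and $X_{i,I}$ is almost surely injective. ∎

### A.6 Proof of Lemma 1

*Step 1: success gives a certificate.* Fix a client and drop the index $i$. Let $\mathcal H$ be the convex hull of the vectors $f=-\sigma_je_j\pm e_k$, with $j\in I$ and $k\notin I$.

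Reflection in $f^\perp$ is a signed permutation. By success, it moves $\hat\theta$ by a positive multiple of $f$. Convexity and symmetry give $\psi(\hat\theta+\tau h)\le\psi(\hat\theta)$ for $h\in\mathcal H$ and small $\tau>0$. Such an $h$ is nonzero, since $\langle\sigma,h\rangle=-1$. Uniqueness therefore forces $\langle w,h\rangle<0$ on $\mathcal H\cap\ker X$.

By linear programming duality, with $\max\emptyset=-\infty$,
$$\inf_u\max_{h\in\mathcal H}\langle w+X^\top u,h\rangle=\max_{h\in\mathcal H\cap\ker X}\langle w,h\rangle<0.$$
Hence some $p=w+X^\top u$ has $\sigma_jp_j>|p_k|$ for all $j\in I$ and $k\notin I$.

Divide by $\min_{j\in I}\sigma_jp_j$. Restoring the index, we obtain multiples $W_i$ of $w_i$ and vectors $u_i$ such that
$$\|(W_i+X_i^\top u_i)_{I^c}\|_\infty\le1,\qquad\|X_{i,I}^\top u_i\|_2^2\ge\sum_{j\in I}(1-\sigma_{ij}W_{ij})_+^2.\tag{6}$$
The matrix $W$ has rank at most $K$.

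*Step 2: low rank cannot fit the signs.* We show that, with probability at least $1-e^{-s}$, every $2n\times s$ matrix $W$ of rank at most $K$ has $n$ rows for which the sum in (6) is at least $v-4\delta s$.

Let $x_{ij}$ be $W_{ij}$ clipped to $[-1,1]$. Then
$$(1-\sigma_{ij}W_{ij})_+^2\ge(\sigma_{ij}-x_{ij})^2\ge1-\mu_j^2-2(\sigma_{ij}-\mu_j)x_{ij}.$$
Suppose that more than $n$ rows violate the bound. Set all other rows to zero, which does not increase the rank. The new matrix satisfies $\sum_{i,j}(\sigma_{ij}-\mu_j)x_{ij}>2\delta ns$. Since $x_{ij}=\frac12\int_{-1}^1\operatorname{sign}(W_{ij}-\tau)\,d\tau$, some $\tau$ different from all entries satisfies
$$\sum_{i,j}(\sigma_{ij}-\mu_j)\operatorname{sign}(W_{ij}-\tau)>2\delta ns.$$
For a fixed sign matrix, this has probability at most $e^{-\delta^2ns}$.

Warren's theorem [17] states that $k\ge q$ polynomials of degree at most two in $q$ variables realize at most $(8ek/q)^q$ patterns of nonzero signs. Here $k=2ns$ and $q=K(2n+s)+1\le4c_\delta ns$. For small $c_\delta$, the number of patterns is at most $e^{\delta^2ns/2}$, and $n\ge2/\delta^2$. A union bound proves the claim.

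*Step 3: normalization.* With probability at least $1-e^{-s}$, all $\|X_{i,I}\|\le\sqrt m+3\sqrt s$. Steps 1 and 2 then give $\|u_i\|_2\ge1/t_0$ for $n$ of the first $2n$ clients. Divide the first inequality in (6) by $\|u_i\|_2$. ∎

### A.7 Proof of Lemma 2

Put $\Omega=t\mathbb B_\infty+\mathcal R$ and $D=\min_u\operatorname{dist}(Z(u),\Omega)$. With $\|H\|_1$ the entrywise norm, duality gives
$$\operatorname{dist}(Z,\Omega)=\max_{H\perp\mathcal R,\ \|H\|_F\le1}\ \langle Z,H\rangle-t\|H\|_1.$$
Over this set of $H$, with $\varphi=-t\|H\|_1$ and the designs restricted to $I^c$,
$$\min_u\max_H(\mathcal X+\varphi)\le D+\|z\|_2,\qquad\min_u\max_H(\mathcal Y+\varphi)\ge\operatorname{dist}(G,\Omega)-\|G'\|_F.$$
The Gaussian Poincaré inequality gives $\mathbb E\operatorname{dist}(G,\Omega)\ge\Delta(\mathcal R,t)-1$. Lemma 5 therefore yields
$$\mathbb ED\ge\Delta(\mathcal R,t)-1-\sqrt{nm}-\sqrt n\ge\Delta(\mathcal R,t)-3\sqrt{nm}.$$
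Finally, $D$ is a $1$-Lipschitz function of the designs, so concentration applies. ∎

### A.8 Proof of Lemma 3

Enlarging $R$ only decreases $\Delta$, so assume $\dim R=K$. Write $D=\operatorname{dist}(g,t\mathbb B_\infty+R)$. For every $h\perp R$,
$$D\|h\|_2\ge\langle g,h\rangle-t\|h\|_1.\tag{7}$$

(a) Let $y_i=\operatorname{sign}(g_i)\mathbf 1\{|g_i|>t+1\}$ and $p=2Q(t+1)$. Take $h=y-\Pi y$, where $\Pi$ is the orthogonal projection onto $R$. Independence and symmetry give
$$\mathbb E\|h\|_2^2\le np,\qquad\mathbb E\langle g,h\rangle\ge(n-K)p(t+1),\qquad\mathbb E\|h\|_1\le np+\sqrt{nKp}.$$
By (7) and the Cauchy–Schwarz inequality,
$$\Delta(R,t)\sqrt{np}\ge np-Kp(t+1)-t\sqrt{nKp}.$$
Divide by $\sqrt{np}$ and use $Kp\le n$.

(b) The Garnaev–Gluskin lower bound [12] states that every subspace of $\mathbb R^n$ of codimension $K<n$ contains a Euclidean unit vector $h$ with
$$\|h\|_1^2\le C\max\{1,K/\log(en/K)\}.$$
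Choose such an $h\in R^\perp$. By (7), $\mathbb P(D\ge1)\ge Q(1+t\|h\|_1)\ge e^{-4t^2\|h\|_1^2}$.

(c) The $n$ coordinate functionals lie in the dual unit ball of $(R,\|\cdot\|_\infty)$. Covering this ball by a $\delta$-net gives a set $J$ of $2q$ indices such that
$$|x_i-x_k|\le2\delta\|x\|_\infty\qquad(x\in R,\ i,k\in J).$$
Suppose $D<1$ and $\|g\|_\infty\le3t$. Then some $x\in R$ has $\|g-x\|_\infty\le t+1$, and hence $\|x\|_\infty\le4(t+1)$. It follows that $g_i-g_k\le2\tau$ for all $i,k\in J$.

Split $J$ into two halves. With probability at least $\frac14\min\{1,qQ(\tau)\}^2$, the first half has an entry above $\tau$ and the second has an entry below $-\tau$. On this event, $D\ge1$ or $\|g\|_\infty>3t$. The latter has probability at most $2nQ(3t)$. ∎

### A.9 Proof of Lemma 4

(a) We have $g\in tP$ exactly when the intervals $[g_i-t,g_i+t]$ and $[-\lambda t,\lambda t]$ share a point. Intervals share a point when they meet pairwise, so this is equivalent to
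$$|g_i-g_k|\le2t\ \text{ for all }i\ne k,\qquad|g_i|\le\sqrt2\,t\ \text{ for all }i.$$
Each condition fails with probability at most $e^{-t^2}$. Exactly $N$ of them involve a given $g_i$. The others, at most $N^2$ in number, are independent of $g_i$. Thus
$$\pi(t)\le Ne^{-t^2}\big(1+Ne^{-t^2/2}\big).$$
If $N\le e^L$, then $Ne^{-t^2/2}\le1$ and the claim follows. Otherwise $t^2=2(1+\delta)L$, and $\pi(t)\le e^{-t^2/2}$ suffices.

(b) Put $\kappa=c_1K/\log(eN/K)$, so that $\lambda=2\sqrt{\kappa/K}$. We first show that, with probability at least $1-1/N$,
$$\|h\|_1+\lambda\|A^\top h\|_2\ge\sqrt\kappa\,\|h\|_2\qquad\text{for all }h\in\mathbb R^N.\tag{8}$$
This is trivial if $\kappa\le1$. If $\kappa>1$ and $c_1$ is small, then $K\ge128\log N$.

The set $\{\|h\|_2=1,\ \|h\|_1\le\sqrt\kappa\}$ has Gaussian width $\omega\le C\sqrt{\kappa\log(eN/\kappa)}$ [20], which is at most $\sqrt K/8$ for small $c_1$. Gordon's escape theorem [15] gives $\|A^\top h\|_2\ge\sqrt{K-1}-\omega-r$ on this set, with probability at least $1-e^{-r^2/2}$. Taking $r=\sqrt K/8$ yields $\|A^\top h\|_2\ge\sqrt K/2$, and (8) follows.

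The left side of (8) is the support function of $P$, so $P\supset\sqrt\kappa\,\mathbb B_2$. By convexity,
$$P\supset\tfrac12\big(\mathbb B_\infty+\sqrt\kappa\,\mathbb B_2\big).$$
Put $\tau^2=4+2\log(N/\kappa)+16L/\kappa$ and $F=\operatorname{dist}(g,\tau\mathbb B_\infty)$. Then $F$ is $1$-Lipschitz and $\mathbb EF^2\le Ne^{-\tau^2/2}\le\kappa$. Hence
$$\pi(2\tau)\le\mathbb P(F>\tau\sqrt\kappa)\le e^{-\tau^2\kappa/8}\le e^{-2L}.$$
We also have $\pi(2\sqrt L)\le e^{-2L}$. The choice $t=2\min\{\tau,\sqrt L\}$ satisfies $t^2\le C\Lambda$. ∎
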